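# Online Protocol Selection with Bounded Weights: A Tight Θ(n/log² n) Competitive Ratio on a Fixed-Capacity Link

Claude

*Autonomous unpublished manuscript*

**Abstract**—Flows that share a link can be prioritized by running them on more or less aggressive protocols. These priorities are never strict, since even the least aggressive protocol takes some bandwidth. Earlier work learns the protocols' bandwidth weights and measures performance against an offline optimum that uses the same protocols. We ask how far from that optimum an online algorithm remains when it already knows the weights. We consider the total flow time of $n$ flows on one fully utilized link in continuous time, where the largest and smallest weights have a fixed ratio $1<K<\infty$. At constant capacity, *every* online algorithm, deterministic or randomized, has competitive ratio $\Theta(n/\log^2 n)$, with constants depending on $K$. If the capacity can vary by a factor $\rho$, the ratio is $\Theta(\min\{n,\rho n/\log^2 n\})$. It remains polynomial if the algorithm receives a sufficiently small constant fraction of extra capacity. In contrast, when all flows arrive together and the capacity varies arbitrarily, the best ratio is $(\ln n)/K\pm O(\log\log n)$. We attain it with an algorithm that switches each flow's protocol at most once.

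**Index Terms**—Protocol selection, flow time, competitive analysis, discriminatory processor sharing

## 1 Introduction

A network can reduce transfer times by serving short flows first. On a single link with strict priorities, the shortest remaining processing time rule (SRPT) minimizes the number of unfinished flows at every instant and needs no knowledge of the future [2]. Many operators cannot impose strict priorities, however. They can only choose which protocol each flow runs, and the protocols then compete for bandwidth.

Zhang *et al.* [1] model this competition by giving each protocol a weight and dividing the capacity in proportion to the weights. Their algorithm, OPSBC, learns the weights and applies a *shortest-flow rule*: the flow with the least remaining data gets the largest weight, and all other flows get the smallest. Their benchmark uses the same protocols but knows the weight distributions, the future arrivals, and the future capacities. Learning addresses only the first of these advantages.

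In this work, we ask what the other two advantages are worth. Let $K$ be the ratio of the largest weight to the smallest. If $K=1$, there is only one schedule. If $K=\infty$, SRPT is available. Knowing the future is therefore worthless at both extremes, and one might expect it to be worth little in between. We show that, for every fixed $K$ in between, it is worth a factor almost linear in the number of flows.

### 1.1 Use Cases: Two Kinds of Uncertainty

**Reserved links**, such as a network slice with a fixed allocation, have a known capacity but unpredictable requests. They isolate the cost of not knowing future arrivals.

**Batch transfers over wireless links**, such as loading all objects of an augmented reality scene, have known flows but unpredictable capacity. They isolate the cost of not knowing future capacities.

We treat each case, as well as their combination.

### 1.2 Our Contributions

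To our knowledge, we give the first tight competitive bounds for protocol selection against an optimum that is limited to the same weights. This benchmark raises two challenges:

- **The benchmark must also share.** Streams of shrinking flows are known to congest Round Robin while SRPT keeps up [3], [4]. Our benchmark cannot run SRPT, so we need a stream that congests one bounded-weight schedule and spares another.
- **Standard upper bounds ignore this sharing.** Every non-idling algorithm is $n$-competitive, while Round Robin's ratio against SRPT is $\Omega(n/\log n)$. A smaller bound for all algorithms must use the service that the benchmark is forced to give its large flows.

Our **technical contributions** concern one fully utilized link with known weights and fixed $1<K<\infty$.

First, we prove that every online algorithm has ratio $\Omega(n/\log^2 n)$ at constant capacity. The proof amplifies one unavoidable mistake, made on three flows, into a queue of $\Omega(n)$ flows.

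Second, we prove that at constant capacity any two schedules of the same instance are within a factor $O(n/\log^2 n)$. Both bounds extend to varying capacity, where they still match (Theorem 4.1). One consequence is that the logarithmic regret bound in [1] cannot hold as stated (Corollary 4.2).

Third, we show that the lower bound stays polynomial when the algorithm has a small constant fraction of extra capacity (Theorem 4.3).

Finally, for simultaneous arrivals and arbitrary capacity, we design an algorithm with ratio $(\ln n)/K+O(\log\log n)$ and prove that its leading term is optimal. The shortest-flow rule has ratio $(1-o(1))n$ in this setting (Theorem 4.4).

## 2 Problem Formulation

We use the single-link, full-utilization case of the model in [1], in continuous time. The link has a positive, piecewise constant capacity $B(t)$ with finitely many pieces and extreme values $B_{\min}$ and $B_{\max}$. Flow $i$ arrives at time $t_i\ge0$ with size $\pi_i>0$. It is *alive* from $t_i$ until its completion time $\tau_i$. We write $x_i(t)$ for its remaining size, $\mathcal A(t)$ for the set of alive flows, and $N(t)=|\mathcal A(t)|$.

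**Protocol selection.** The available protocols have known weights. The smallest is $1$ and the largest is $K\in(1,\infty)$, and we put $q=1/K$. A *schedule* measurably assigns each alive flow an available weight $w_i(t)$, which gives it the rate

$$r_i(t)=\frac{w_i(t)\,B(t)}{\sum_{j\in\mathcal A(t)}w_j(t)}.\tag{1}$$

**Total flow time minimization.** The cost of a schedule is

$$F=\sum_i(\tau_i-t_i)=\int_0^\infty N(t)\,dt.\tag{2}$$

We let OPT be the infimum of $F$ over all schedules of the instance. In particular, OPT also obeys (1).

**Competitive ratio.** At time $t$, an online algorithm knows the capacity so far and the sizes of all flows that have arrived. It may use randomness, and the instance is fixed in advance. Its competitive ratio $\mathrm{CR}(n,\rho)$ is the supremum of $\mathbb E[F]/\mathrm{OPT}$ over instances with at most $n$ flows and $B_{\max}/B_{\min}\le\rho$. Its *regret* on an instance is $\mathbb E[F]-\mathrm{OPT}$. This is also the difference in total completion time, since arrival times cancel.

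## 3 Online Protocol Selection

Section 3.1 records properties that hold for all protocol choices. Section 3.2 presents our algorithm for batches.

### 3.1 Basic Properties of Protocol Interactions

As in fair queueing [5], we define the *virtual time* $v(t)$ of a schedule. It starts at zero, grows at rate $B(t)/\sum_{j\in\mathcal A(t)}w_j(t)$ while the link is busy, and is constant otherwise. The *backlog* of a set of alive flows is their total remaining size. The next lemma follows directly from (1).

**Lemma 3.1.** *(a) While virtual time advances by $\Delta$, every flow receives at most $K\Delta$ service, and every flow that is alive throughout receives at least $\Delta$. (b) All schedules of an instance have the same total backlog at every time, and hence the same busy periods.*

For $\sigma>0$, define the *truncated backlog*

$$G_\sigma(t)=\sum_{i\in\mathcal A(t)}\min\{x_i(t),\sigma\}.$$

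A large truncated backlog at a small scale $\sigma$ is expensive.

**Lemma 3.2.** *If the total rate after time $t$ is at most $\beta$, then $F\ge G_\sigma(t)^2/(2\beta\sigma)$.*

*Proof.* Number the flows alive at $t$ in order of completion. Then $\beta(\tau_j-t)\ge\sum_{i\le j}x_i(t)$. Summing over $j$ gives $\beta F\ge\frac12\sum_{i,j}\min\{x_i(t),x_j(t)\}$. Each term of this double sum is at least $\min\{x_i(t),\sigma\}\min\{x_j(t),\sigma\}/\sigma$. ∎

### 3.2 Protocol Selection for a Batch

Suppose that $n\ge2$ flows arrive at time zero. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

**Algorithm intuition.** The capacity may collapse at any moment, so the number of alive flows should be close to the minimum possible at all times. Favoring a single flow achieves little when $n\gg K$, because the other flows together still take nearly all the bandwidth. Algorithm 1 instead lets each flow send a final fraction of its data at weight $K$. The fraction grows logarithmically with the flow's rank, which staggers the completions even when all sizes are equal.

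> **Algorithm 1: Late Switching by Rank – LSR**
>
> **Input:** $K$ and the sizes, sorted so that $\pi_1\ge\dots\ge\pi_n$
>
> 1. Let $c>1$ solve $c-\ln c=1+H_{n-1}/K$.
> 2. For each flow $j$, set $\psi_j=\dfrac{\ln c+H_{j-1}/K}{c-1}$.
> 3. Give flow $j$ weight $1$ while $x_j(t)>\psi_j\pi_j$, and weight $K$ afterwards.

The choice of $c$ gives $0<\psi_1<\dots<\psi_n=1$. Once the ranks are assigned, each source needs only its own byte count.

## 4 Performance Guarantees

We now state our results and explain the ideas behind them. Appendices A–C contain the complete proofs.

### 4.1 Tight Bounds for Arbitrary Arrivals

**Theorem 4.1.** *For every $K\in(1,\infty)$ there are constants $c_K,C_K>0$ such that, for all $n\ge2$ and $\rho\ge1$, every deterministic or randomized online algorithm satisfies*

$$c_K\min\Big\{n,\frac{\rho n}{\ln^2n}\Big\}\;\le\;\mathrm{CR}(n,\rho)\;\le\;C_K\min\Big\{n,\frac{\rho n}{\ln^2n}\Big\}.$$

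*The upper bound holds for the cost ratio of any two schedules with weights in $[1,K]$.*

The two logarithms have different sources. An adversary needs about $\log n$ stages, each halving the flow size, to turn a constant backlog in the algorithm's queue into $\Omega(n)$ flows. Meanwhile, the benchmark holds that backlog in a few large flows, which it cannot stop serving. To make them last through all stages, it must keep about $\log n$ small flows alive to absorb the bandwidth. It therefore pays about $\log^2n$, while the algorithm pays about $n$.

**Implications.** In the worst case, and up to a factor depending on $K$, no online algorithm improves on giving every flow the same protocol. The obstacle is present with known weights, so better learning cannot remove it. It also carries over to slotted time.

**Corollary 4.2.** *Consider the slotted model of [1] on one fully utilized link, with fixed slot length, constant capacity, constant weights, and rational $K>1$. Every online algorithm has regret $\Omega(T)$ on instances with a bounded number of flows and arbitrarily large horizon $T$.*

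These instances satisfy the hypotheses of [1, Theorem 4.1], which states $O(\log T)$ regret against the offline optimum. The argument outlined there takes the shortest-flow rule to be offline optimal, and this already fails for four unit flows on a unit link with $K=2$. The rule completes them at times $2.5,\,3.5,\,3.875,\,4$. Favoring two flows first completes them at $3,\,3,\,3.75,\,4$, which has a smaller sum. Our results do not address regret relative to the shortest-flow rule itself.

### 4.2 Lower Bound with Extra Capacity

Strong lower bounds for flow time often disappear when the algorithm runs slightly faster than its benchmark [6], [8]. Here the bound persists.

**Theorem 4.3.** *Fix $K\in(1,\infty)$ and $0<\varepsilon\le(K-1)/(24000K^2)$. Every deterministic or randomized online algorithm with capacity $1+\varepsilon$ has competitive ratio $\Omega(n^{1-12000K\varepsilon})$ against OPT with capacity $1$. The implied constant depends on $K$ and $\varepsilon$.*

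The exponent is at least $1/2$ throughout this range. Some restriction on $\varepsilon$ is necessary, because equal sharing has a constant ratio at any fixed capacity above $2$ [7].

### 4.3 Improved Ratio for Simultaneous Arrivals

**Theorem 4.4.** *Let $K\in(1,\infty)$. Suppose that $n\ge3$ flows arrive at time zero, with no bound on $B_{\max}/B_{\min}$.*

*(a) At every time, LSR has at most $\lceil c\rceil$ times as many alive flows as any other schedule, where $c$ is defined in Algorithm 1. Its competitive ratio is therefore at most*

$$\lceil c\rceil=\frac{\ln n}{K}+O(\log\log n).$$

*(b) Every deterministic or randomized online algorithm has ratio at least $(\ln n-\ln\ln n-1)/K$.*

*(c) Equal sharing has ratio $n$, and the shortest-flow rule has ratio at least $n-1-K\ln n$.*

For example, with $K=10$ and $n=10^6$, LSR is $4$-competitive, while the ratio of the shortest-flow rule exceeds $999{,}800$.

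## 5 Related Work

**Protocol selection and bounded priorities.** The rate model, the offline benchmark, and the shortest-flow rule come from [1]. With fixed weights, (1) is discriminatory processor sharing [9]. Tu *et al.* [10] study schedules whose attained services stay within a bounded ratio, a class that includes weights in $[1,K]$. They obtain sharp comparisons with the unrestricted optimum for simultaneous arrivals at constant speed. In contrast, we restrict the benchmark as well and let arrivals or capacities be unknown.

**Online flow time minimization.** Matsumoto [3] and Motwani *et al.* [4] prove $\Omega(n/\log n)$ lower bounds for Round Robin against an unrestricted optimum. Our stream of shrinking flows follows their idea. We add an opening that defeats every online algorithm, and we arrange the stream so that a bounded-weight schedule can keep up.

Bruchhold *et al.* [11] show that the best deterministic ratio is $\Theta(n^{\sqrt2-1})$ when the sizes and $n$ are unknown and rates are unrestricted. They also prove an $O(n/\log n)$ bound for a variant of Round Robin, by charging service in release order and truncating the remaining work. Appendix A uses versions of both tools. Its new ingredient is Lemma A.2, which gains the second logarithm from the benchmark's forced sharing.

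**Scheduling with unknown capacity.** Epstein *et al.* [12] construct job sequences with constant ratio for weighted completion time on a machine whose speed varies arbitrarily. We borrow their approach of comparing unfinished jobs at every time and using outages for lower bounds. In their model the unweighted problem is solved exactly by running the shortest job first. The logarithmic loss in Theorem 4.4 is thus caused by bounded priorities.

## 6 Discussion and Conclusion

We determined the worst-case cost of not knowing the future in protocol selection on one fully utilized link. For fixed $1<K<\infty$, unknown arrivals cost a factor $\Theta(n/\log^2n)$. Arbitrary unknown capacity costs about $(\ln n)/K$ for a batch, and the two together cost $\Theta(n)$.

The constants in Theorems 4.1 and 4.3 are not optimized, and the instances are adversarial. These theorems therefore do not conflict with the empirical gains reported in [1]. Questions that we leave open include the best dependence on $K$ in Theorem 4.1, the exact capacity at which a constant ratio becomes possible, and the effect of protocol-dependent utilization.

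## Appendix A: Upper Bound in Theorem 4.1

First let $B\equiv1$. Fix two schedules $S$ and $S'$ with weights in $[1,K]$, and mark the quantities of $S'$ with a prime. Rescale sizes and times so that $F'=1$. Each flow time is at least the flow's size, so $\sum_i\pi_i\le1$. Hence $G_\sigma(t)\le1$ for all $\sigma$ and $t$.

**Lemma A.1.** $F\le(K+1)\sum_jG_{\pi_j}(t_j)$.

*Proof.* Number the flows in order of arrival. Let $D_{ij}$ be the service that $S$ gives flow $i$ while $j$ is alive. Then $F=\sum_{i,j}D_{ij}$ and $D_{jj}=\pi_j$.

For $i<j$, the sum $D_{ij}+D_{ji}$ is the service the two flows receive while both are alive. It is zero unless $i\in\mathcal A(t_j)$. In that case, one of the two receives at most $\min\{x_i(t_j),\pi_j\}$, and the other receives at most $K$ times as much by Lemma 3.1(a). Summing over $i\le j$ and then over $j$ proves the claim. ∎

**Lemma A.2.** *Let $\alpha=1+\ln(8K)$. For all $\ell>0$ and all $t$,*

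$$G_{e^{-\ell}}(t)\le\frac{128K\alpha^2}{\ell^2}.$$

*Proof.* **Choosing a range of scales.** Put $g(\ell)=\sup_tG_{e^{-\ell}}(t)$ for $\ell\ge0$. This function is positive, continuous, and at most $ne^{-\ell}$. Thus $\ell^2g(\ell)$ attains its maximum $\Gamma$ at some $L>0$. We must show $\Gamma\le128K\alpha^2$, so we may assume $\Gamma\ge50$.

Let $Z=g(L)=\Gamma/L^2$. For every $\ell\in[L/2,L]$ and every $t$,

$$G_{e^{-\ell}}(t)\le4Z,\qquad G'_{e^{-\ell}}(t)\le\sqrt2\,e^{-L/4}\le Z/4.\tag{3}$$

The first bound follows from the maximality of $\Gamma$. The second follows from Lemma 3.2 and $4\sqrt2L^2e^{-L/4}\le256\sqrt2\,e^{-2}<50$.

**The potential.** Define

$$h_\ell(t)=G_{e^{-\ell}}(t)-G'_{e^{-\ell}}(t),\qquad \Psi(t)=\int_{L/2}^L\big(h_\ell(t)-Z/2\big)^+\,d\ell.$$

An arrival adds the same amount to both truncated backlogs. Hence $h_\ell$ and $\Psi$ are Lipschitz in $t$, and $\Psi(0)=0$.

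Let $a_\ell(t)$ be the total rate that $S$ gives flows with remaining size above $e^{-\ell}$, and define $a'_\ell(t)$ likewise. The two schedules have the same total rate, so $\dot h_\ell=a_\ell-a'_\ell$ almost everywhere. By Fubini's theorem, for almost every $t$,

$$\dot\Psi=\int_E(a_\ell-a'_\ell)\,d\ell,\qquad E=\{\ell\in[L/2,L]:h_\ell(t)>Z/2\}.\tag{4}$$

Fix such a time with $E\neq\emptyset$, and let $\lambda=\sup E$.

**Service under $S$.** For $\ell\in E$ we have $Ne^{-\ell}\ge G_{e^{-\ell}}>Z/2$. Therefore $N\ge Ze^\lambda/2$. By (3), at most $4Ze^\ell$ flows have remaining size above $e^{-\ell}$, and each has rate at most $K/N$. It follows that

$$\int_Ea_\ell\,d\ell\le\int_{-\infty}^{\lambda}\min\{1,8Ke^{\ell-\lambda}\}\,d\ell=\alpha.\tag{5}$$

**Service under $S'$.** For $\ell\in E$, the quantity $G'_{e^{-\ell}}$ is smaller than $G_{e^{-\ell}}$, and hence smaller than the common total backlog. So $S'$ has a flow with remaining size above $e^{-\ell}$, which gives $a'_\ell\ge1/(KN')$. By (3), we also have $\Psi\le4Z|E|$, where $|E|$ is Lebesgue measure. Thus

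$$\int_Ea'_\ell\,d\ell\ge u,\qquad\text{where }u=\frac{\Psi}{4KZN'}.\tag{6}$$

**Integration.** Combining (4)–(6),

$$\Psi\dot\Psi\le4KZN'\,u(\alpha-u)\le KZ\alpha^2N'.$$

The bound $\Psi\dot\Psi\le KZ\alpha^2N'$ also holds when $E$ is empty, because then $\Psi=0$. Since $\int N'\,dt=1$, we obtain $\Psi(t)^2\le2KZ\alpha^2$ for all $t$.

Now take times at which $G_{e^{-L}}(t)$ approaches $Z$. For $\ell\in[L/2,L]$, (3) gives $h_\ell(t)\ge G_{e^{-L}}(t)-Z/4$. Hence $\sup_t\Psi(t)\ge LZ/8$. We conclude that $L^2Z^2/64\le2KZ\alpha^2$, that is, $\Gamma\le128K\alpha^2$. ∎

**Completing the proof.** At most $\sqrt n$ flows have size above $n^{-1/2}$, and each contributes at most $1$ to the sum in Lemma A.1. For the other flows, apply Lemma A.2 with $\ell=\frac12\ln n$. This gives

$$\frac F{F'}\le(K+1)\Big(\sqrt n+\frac{512K\alpha^2n}{\ln^2n}\Big)\le\frac{C_Kn}{\ln^2n}.$$

For varying capacity, the time change $t\mapsto\int_0^tB$ turns both schedules into schedules of one unit-capacity instance. It multiplies each cost by a factor in $[B_{\min},B_{\max}]$, so $F/F'\le C_K\rho n/\ln^2n$. Finally, Lemma 3.1(b) gives $N(t)\le nN'(t)$, so $F/F'\le n$. ∎

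## Appendix B: Lower Bounds for Arbitrary Arrivals

Put $\delta=q(1-q)/9$. All three lower bounds follow from one construction.

**Proposition B.1.** *Let $m\ge2800$ be an integer, $n\ge5Km^2$, $\rho\ge1$, and $0\le\varepsilon\le\min\{\delta/3,\;q/(2m+4)\}$. Consider any online algorithm that is given capacity $(1+\varepsilon)B(t)$. There is an instance with at most $n$ flows and $B_{\max}/B_{\min}=\rho$ on which*

$$\mathbb E[F]\ge c'_K\,\rho\,n^{1-2400/m},$$

*while a reference schedule with capacity $B(t)$ costs at most $m^2+4\rho$. Here $c'_K>0$ depends only on $K$.*

About the algorithm's rates, the proof uses only Lemma 3.1(a) and the upper bound $(1+\varepsilon)B(t)$ on their sum.

### B.1 The Instances

Let $\gamma=1-700/m\ge3/4$, and set

$$s_k=\frac{2^{-k}\delta}{6m},\qquad z_k=\frac{\gamma^k\delta}{288},\qquad R_0=\lceil K\rceil m,\qquad R_k=\Big\lceil\frac{250Kz_{k-1}}{ms_k}\Big\rceil\quad(k\ge1).$$

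Then $z_0=ms_0/48$, and for $k\ge1$,

$$\frac{z_{k-1}}{ms_k}=\frac{(2\gamma)^{k-1}}{24}\ge\frac1{24},\qquad R_k\le\frac{275Kz_{k-1}}{ms_k}.\tag{7}$$

Let $L\ge0$ be the largest integer with $23Km(2\gamma)^L\le n/2$.

For $b\in\{1,2\}$, instance $I_b$ begins with three unit flows at time zero. Nothing else arrives before $T_b=3-b+bq$. Stages $0,1,\dots,L$ then follow without gaps. Stage $k$ has $R_k$ consecutive *rounds*. Each round begins with the arrival of $m$ flows of size $s_k$ and lasts $(m+bq)s_k$. The capacity $B(t)$ is $1$ until stage $L$ ends, and $1/\rho$ afterwards.

By (7) and $2\gamma-1\ge1/2$, the number of flows is at most

$$3+2Km^2+23Km(2\gamma)^L\le n.$$

**The reference schedule.** Give weight $1$ to $b$ of the initial flows and weight $K$ to every other flow. At $T_b$, only these $b$ initial flows remain, each with remaining size $1-q$. In a round of stage $k$, each of them receives $qs_k$, and the $m$ new flows finish exactly when the round ends. The $b$ flows survive all rounds, because

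$$q\sum_{k=0}^LR_ks_k\le\frac\delta3+\frac{275}m\sum_{k\ge0}z_k=\frac\delta3+\frac{275}{700}z_0<\delta<1-q.$$

The rounds therefore last at most $(m+2)K\delta\le(m+2)/9$ in total, with at most $m+2$ flows alive. The opening costs at most $9$, and finishing the last $b$ flows costs at most $4\rho$. The total cost is at most $m^2+4\rho$.

### B.2 An Unavoidable Mistake

**Lemma B.2.** *Run the algorithm on the three initial flows alone. For at least one $b\in\{1,2\}$, it has at least $b+1$ flows of remaining size at least $\delta$ at time $T_b$.*

*Proof.* Suppose not. By $T_2=1+2q$, some flow, say flow 1, has received more than $1-\delta$. Each other flow has then received more than $q(1-\delta)$, either because it has finished or by Lemma 3.1(a). The total service is at most $(1+\varepsilon)T_2\le1+2q+\delta$. Hence flows 2 and 3 have each received less than $q+3\delta$.

At $T_1=2+q$, one of these two has remaining size below $\delta$. It therefore receives more than $1-q-4\delta$ during $[T_2,T_1]$. The other receives more than $q(1-q-4\delta)$ in this interval, again either because it finishes or by Lemma 3.1(a). Together they receive more than

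$$(1+q)(1-q-4\delta)\ge1-q+q(1-q)-8\delta=1-q+\delta.$$

This exceeds the available service $(1+\varepsilon)(1-q)$, a contradiction. ∎

Fix a value of $b$ for which the event in Lemma B.2 has probability at least $1/2$. Before $T_b$, the algorithm cannot distinguish $I_b$ from the three flows alone, so the event has the same probability on $I_b$. We fix any run on $I_b$ in which it occurs.

### B.3 Amplifying the Mistake

A round of stage $k$ offers the algorithm $(m+\kappa)s_k$ units of service, where

$$\kappa=bq+\varepsilon(m+bq),\qquad bq\le\kappa\le(b+\tfrac12)q\le\tfrac52q.$$

Within stage $k$, let $y(j)$ be the backlog of that stage's flows at the end of round $j$, before the next arrivals. Let $d(j)$ be the service offered in the first $j$ rounds that is not spent on that stage's flows. Then $d$ is nondecreasing, $y(0)=d(0)=0$, and

$$y(j)=d(j)-j\kappa s_k.\tag{8}$$

**Lemma B.3.** *At the end of stage $0$, its flows have backlog at least $z_0$.*

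*Proof.* Write $s=s_0$. If one of the $b+1$ flows from Lemma B.2 finishes during the stage, then $d(R_0)\ge\delta$. In that case, (8) gives $y(R_0)\ge\delta-5ms=ms\ge z_0$.

Otherwise these flows are alive throughout the stage. Consider round $j+1$, and suppose $y(j)\le ms/24$. We claim that $d$ increases by at least $(b+\frac34)qs$ in this round.

If it does not, the advance $\Delta$ in virtual time satisfies $(b+1)\Delta<(b+\frac34)qs$, so $\Delta<\frac{11}{12}qs$. The stage's flows then receive at most

$$y(j)+mK\Delta<\tfrac{23}{24}ms.$$

By the definition of $d$, they also receive more than $(m+\kappa)s-(b+\frac34)qs\ge(m-1)s$. These bounds are incompatible because $m\ge24$, which proves the claim.

By (8), $y$ thus grows by at least $qs/4$ in any round that starts with $y\le ms/24$. In any other round it falls by at most $\kappa s\le3s$. Induction gives

$$y(j)\ge\min\{jqs/4,\;ms/24-3s\}.$$

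At $j=R_0$, both terms are at least $ms/48=z_0$. ∎

**Lemma B.4.** *For every $k\le L$, the flows of stage $k$ have backlog at least $z_k$ when that stage ends.*

*Proof.* We use induction, starting from Lemma B.3. Let $k\ge1$, and write $s=s_k$, $z=z_{k-1}$, and $R=R_k$. We first show that $d(R)\ge z$.

Suppose $d(R)<z$. Then some flow of stage $k-1$ survives all of stage $k$. Its size is $2s$, so virtual time advances by less than $2s$ during the stage. Divide this range of virtual time into at most $\lceil4K\rceil\le5K$ windows of length at most $s/(2K)$.

By (8), $y(j)<z$ for every $j$. Just after any arrival, the stage's backlog is therefore less than $z+ms$, which is at most $25z$ by (7). Just after the last arrival in a window, every flow that arrived in that window has remaining size at least $s/2$, by Lemma 3.1(a). Each window thus contains fewer than $50z/s$ arriving flows. This gives $Rm<250Kz/s$, contradicting the definition of $R$.

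So $d(R)\ge z$. By (7) and (8),

$$y(R)\ge z-R\kappa s\ge z-\frac{275\cdot\frac52}{m}\,z\ge\gamma z=z_k.\qquad∎$$

**Proof of Proposition B.1.** When stage $L$ ends, $G_{s_L}\ge z_L$, and the algorithm's capacity from then on is at most $2/\rho$. With probability at least $1/2$, Lemma 3.2 therefore gives

$$F\ge\frac\rho4\cdot\frac{z_L}{s_L}\cdot z_L=\frac\rho4\cdot\frac{m(2\gamma)^L}{48}\cdot\frac{\delta\gamma^L}{288}.$$

The maximality of $L$ gives $m(2\gamma)^L\ge n/(92K)$. Also $(3/2)^L\le n$, so $L\le\frac52\ln n$. Since $\ln\gamma\ge-\frac43\cdot\frac{700}m$, we obtain $\gamma^L\ge n^{-2400/m}$. Substituting these bounds proves the proposition. ∎

### B.4 Consequences

**Lower bound in Theorem 4.1.** Take $\varepsilon=0$ and $m=\max\{2800,\lceil\ln n\rceil\}$. For all $n$ above a threshold depending only on $K$, Proposition B.1 gives

$$\mathrm{CR}(n,\rho)=\Omega\Big(\frac{\rho n}{\ln^2n+\rho}\Big)=\Omega\Big(\min\Big\{n,\frac{\rho n}{\ln^2n}\Big\}\Big).$$

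For smaller $n$, use $\mathrm{CR}\ge1$ and decrease $c_K$. ∎

**Proof of Corollary 4.2.** In slotted time, rates are fixed at the start of each slot, and a flow that finishes leaves its share unused until the slot ends. Define virtual time using the total weight at the start of the slot. Lemma 3.1(a) and the bound on the total rate still hold, so Proposition B.1 applies to slotted algorithms.

Take $\rho=1$, $\varepsilon=0$, and $m=2800$. Fix $n\ge5Km^2$ so large that $c'_Kn^{1/7}\ge m^2+5$. Since $K$ is rational, all event times of the two reference schedules are rational. There are thus arbitrarily large $\Lambda$ such that scaling sizes and times by $\Lambda$ puts all these events on slot boundaries. The reference schedules are then valid slotted schedules.

Rounding the algorithm's completion times changes its cost by at most $n$ slots. On one of the two scaled instances, its regret is therefore at least $\Lambda-O(1)$, while $T=\Theta(\Lambda)$. ∎

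**Proof of Theorem 4.3.** Take $\rho=1$ and $m=\lfloor1/(4K\varepsilon)\rfloor$. The assumed range of $\varepsilon$ gives $m\ge2800$, $\varepsilon\le\delta/3$, and $\varepsilon(2m+4)\le4\varepsilon m\le q$. It also gives $m\ge1/(5K\varepsilon)$, so $2400/m\le12000K\varepsilon$. Apply Proposition B.1 with this fixed $m$. ∎

## Appendix C: Proof of Theorem 4.4

**(a)** Under LSR, flow $j$ finishes at virtual time $V_j=\theta_j\pi_j$, where $\theta_j=1-(1-q)\psi_j\ge q$. Thus $V_1>\dots>V_n$. At virtual time $v\le V_j$, the remaining size of flow $j$ is

$$\min\{\pi_j-v,\;K(V_j-v)\}.\tag{9}$$

Suppose another schedule has $k$ alive flows at time $t$, and put $J=\lceil c\rceil k$. We must show that LSR has at most $J$. This is clear if $k=0$ or $J\ge n$, so assume otherwise and put $p=\pi_{J+1}$.

The other schedule has finished one of the flows $1,\dots,k+1$, whose size is at least $p$. By Lemma 3.1(a), each of its alive flows has received at least $qp$. The common backlog $Y(t)$ therefore satisfies

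$$Y(t)\le\sum_{j\le k}(\pi_j-p)+k(1-q)p.\tag{10}$$

We compare this with LSR's backlog when flow $J+1$ finishes. For $j\le J$,

$$\pi_j-V_{J+1}=(\pi_j-p)+(1-q)p\,\psi_{J+1}\ge(\pi_j-p)+\frac{(1-q)p}{c-1}\ln c,$$

$$K(V_j-V_{J+1})=K\theta_j(\pi_j-p)+Kp(\theta_j-\theta_{J+1})\ge(\pi_j-p)+\frac{(1-q)p}{c-1}(H_J-H_{j-1}).$$

By (9), that backlog is at least

$$\sum_{j\le J}(\pi_j-p)+\frac{(1-q)p}{c-1}\sum_{j\le J}\min\{\ln c,\;H_J-H_{j-1}\}.\tag{11}$$

For $i\le J$, we have $\sum_{j\le i}(H_J-H_{j-1})=i+i(H_J-H_i)$. In particular, the $J$ terms $H_J-H_{j-1}$ sum to $J$. The terms that exceed $\ln c$ form a prefix $j\le i$. If this prefix is nonempty, its total excess over $\ln c$ is

$$i(1+H_J-H_i-\ln c)\le i\Big(1+\ln\frac J{ci}\Big)\le\frac Jc.$$

The last sum in (11) is therefore at least $J(c-1)/c\ge k(c-1)$. Hence (11) is at least the right side of (10).

The backlog decreases strictly until it reaches zero. So LSR has finished flow $J+1$, and with it flows $J+2,\dots,n$, by time $t$. Integrating as in (2) gives the competitive ratio.

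For the estimate of $c$, put $h=H_{n-1}/K$. Since $\ln c\le c/2$, we have $c\le2+2h$. Therefore $1+h\le c\le1+h+\ln(2+2h)$.

**(b)** Take $n$ unit flows, and let $N(t)$ count the algorithm's alive flows at constant capacity $1$. Put $u_k=n-k(1-q)$ for $0\le k<n$. We first show that an algorithm with competitive ratio $C\ge1$ satisfies

$$\mathbb E[N(u_k)]\le Ck\qquad(1\le k<n).\tag{12}$$

Giving weight $K$ to $n-k$ flows and weight $1$ to the rest leaves exactly $k$ alive at $u_k$. Now let the capacity fall to $\eta^2$ at time $u_k$ and return to $1$ after time $1/\eta$. Then $\mathrm{OPT}\le k/\eta+n^2$.

The algorithm's state at $u_k$ is unaffected by this change, and only $\eta$ units are served during the outage. It therefore pays at least $1/\eta$ for each flow with $x_i(u_k)>\eta$. Letting $\eta\downarrow0$ proves (12).

At constant capacity $1$, virtual time grows at rate at least $1/(KN(t))$. Its total advance is at most $1$, because some unit flow is alive until time $n$. By Jensen's inequality,

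$$K\ge\mathbb E\int_0^n\frac{dt}{N(t)}\ge\int_0^n\frac{dt}{\mathbb E[N(t)]}.$$

Let $i=\lceil n/C\rceil-1$. On $[0,u_i)$ use $N\le n$. On $[u_k,u_{k-1})$, for $1\le k\le i$, use (12) and the fact that $N$ is nonincreasing. This gives

$$K\ge\frac{u_i}n+\frac{(1-q)H_i}C=1+(1-q)\Big(\frac{H_i}C-\frac in\Big).$$

Since $K-1=K(1-q)$, we obtain

$$KC\ge H_i-Ci/n\ge\ln(n/C)-1.$$

If $C\le\ln n$, this proves the stated bound. If $C>\ln n$, the bound is immediate.

**(c)** Use the same $n$ unit flows. By (12), an algorithm's ratio is at least $\mathbb E[N(u_1)]$. Equal sharing has $N(u_1)=n$, which matches the general upper bound $n$.

Under the shortest-flow rule, every alive flow has remaining size $(1-q)^i$ just after the $i$th completion. The backlog at $u_1$ is $1-q$. If $i$ flows have finished by then, it follows that $n(1-q)^i\ge1-q$, so $i\le1+K\ln n$. Hence $N(u_1)\ge n-1-K\ln n$. ∎

## References

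[1] X. Zhang, S. Chen, Y. Zhang, Y. Im, M. Gorlatova, S. Ha, and C. Joe-Wong, "Optimal network protocol selection for competing flows via online learning," *IEEE Transactions on Mobile Computing*, 2023.

[2] L. Schrage, "A proof of the optimality of the shortest remaining processing time discipline," *Operations Research*, vol. 16, no. 3, 1968.

[3] T. Matsumoto, "Competitive analysis of the Round Robin algorithm," in *Proc. of ISAAC*, 1992.

[4] R. Motwani, S. Phillips, and E. Torng, "Nonclairvoyant scheduling," *Theoretical Computer Science*, vol. 130, no. 1, 1994.

[5] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: The single-node case," *IEEE/ACM Transactions on Networking*, vol. 1, no. 3, 1993.

[6] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *Journal of the ACM*, vol. 47, no. 4, 2000.

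[7] J. Edmonds, "Scheduling in the dark," *Theoretical Computer Science*, vol. 235, no. 1, 2000.

[8] J. Edmonds and K. Pruhs, "Scalably scheduling processes with arbitrary speedup curves," *ACM Transactions on Algorithms*, vol. 8, no. 3, 2012.

[9] L. Kleinrock, "Time-shared systems: A theoretical treatment," *Journal of the ACM*, vol. 14, no. 2, 1967.

[10] M. Tu, A. Liu, and M. Z. J. Shen, "Robustness from execution structure in learning-augmented non-clairvoyant scheduling," arXiv:2612.50772.

[11] S. Bruchhold, F. Eberle, A. Lindermayr, and M. Skutella, "Deterministic nonclairvoyant flow-time scheduling," arXiv:2612.39076.

[12] L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella, and L. Stougie, "Universal sequencing on an unreliable machine," *SIAM Journal on Computing*, vol. 41, no. 3, 2012.
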